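# Min/Max Consensus as Censoring: Fisher Information Limits of Set-Membership Adaptation in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** The set-membership constrained particle filter (SMC-PF) adapts its importance density by intersecting local sets through min- and max-consensus. This paper asks how much such intersections can reveal about the state, over all choices of the local sets. Measurements are assumed conditionally independent with finite Fisher information, and only the agreed consensus outcomes are used. It is shown that: i) the most Fisher information carried by an average of $K$ interactive min/max scalars, of unlimited precision, equals that of the best censoring scheme with an average of $K$ transmissions; and ii) intersections of arbitrary sets carry at most twice as much, if $K$ bounds the expected number of essential sets in random subnetworks. For Gaussian noise, fixed state dimension $d$, bounded information per sensor, and $N$ sensors whose centralized mean-square error is $O(1/N)$, every choice of local boxes therefore needs $\Omega((N/\ln N)^{d/2})$ particles. In the isotropic linear Gaussian model, the optimal Kullback–Leibler sample size is asymptotic to $[dN/(2K\ln(N/K))]^{d/2}$ when $K\to\infty$ and $K=o(N)$.

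**Index Terms—** Particle filter, sensor network, set-membership, max-consensus, censoring, Fisher information.

## I. INTRODUCTION

Suppose that $N$ sensors track a target with synchronized copies of one particle filter (PF). Every particle weight must be agreed upon across the network, so every particle costs communication. Farahmand, Roumeliotis, and Giannakis [9] reduce this cost by placing the particles better. Each sensor encloses the likely states in a box, the boxes are intersected by min- and max-consensus, and particles are drawn mostly from the intersection. Minima and maxima suit this task because they converge exactly in finite time and are unaffected by duplicated messages.

The analysis in [9] proves a large variance reduction provided that the intersection has small prior mass and captures the likelihood. It does not determine how small such a set can be made. The sensors could use other boxes, other shapes, random sets, or several rounds of intersections. Randomized minima can even approximate sums [16]. Can some choice keep up with a posterior that sharpens as the network grows?

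Other adaptation schemes, such as [13] and [18], rely on averaging and give no converse for intersections. The information in particular order statistics is a classical subject [7], [23]. So is censoring, in which a sensor transmits only when its measurement leaves a preassigned region [17], [20]. The different communication costs of maxima and sums are studied in [12]. Fisher information analyses of duplicate-insensitive aggregation have concentrated on estimating a count, for particular classes of sketches [14], [19], [24].

The closest general converses concern blackboard protocols [2]–[4]. For sub-Gaussian scores with variance proxy $\gamma$, Barnes and Özgür [3] bound the Fisher information of a transcript by $2\gamma$ times its mutual information with the data. Applied to $K$ maxima of $b$ bits each, together with the winners' identities, this gives about $2\gamma K(b\ln 2+\ln N)$. For Gaussian noise and a few short messages, that is the leading term found below. However, the bound diverges with the precision, has an unnecessary logarithm for bounded scores, and excludes heavy-tailed scores. Last and Molchanov [15] compute conditional expectations given the hull of a Poisson process. Their axioms require the individually indispensable points to determine the hull, which can fail for general intersections.

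The first contribution here is an equivalence, in Fisher information, between interactive min/max consensus and censoring. It needs no identical distributions, no quantization, and no tail condition beyond finite Fisher information. It extends to arbitrary intersections at the price of a factor 2, which cannot be lowered to 1.75. The second contribution is a lower bound on the number of particles, which is attained in a linear Gaussian model. In that model, the Kalman-based boxes of [9] asymptotically carry the most information that $2d$ min/max scalars can carry. That amount is worth only about $4\ln N$ sensors.

Section II fixes the model, Section III proves the reduction to censoring, and Section IV evaluates the resulting limit. Section V derives the consequences for particle filtering. Numerical values and conclusions follow in Sections VI and VII.

## II. PRELIMINARIES AND PROBLEM STATEMENT

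Fix one time step. The state $\mathbf x\in\mathbb R^d$ has prior density $p_0$, sensor $n$ measures $\mathbf y^n$, and $\mathbf y$ collects all the measurements. Define the scores

$$\mathbf s_0:=\nabla\ln p_0(\mathbf x),\qquad \mathbf s_n:=\nabla_{\mathbf x}\ln p(\mathbf y^n|\mathbf x),\qquad \mathbf s:=\sum_{n=1}^N\mathbf s_n,$$

and set them to zero where undefined. Let $E_{\mathbf x}$ and $P_{\mathbf x}$ denote expectation and probability given the state. Two assumptions are in force.

**A1.** Given $\mathbf x$, the measurements are independent, $E_{\mathbf x}[\mathbf s_n]=\mathbf 0$, and $\mathbf J_n:=E_{\mathbf x}[\mathbf s_n\mathbf s_n^\top]$ is finite for $n=1,\dots,N$.

**A2.** The functions $p_0$ and $\mathbf x\mapsto p(\mathbf y^n|\mathbf x)$ are locally Lipschitz. Also, $E\|\mathbf x\|^2<\infty$ and $E\|\mathbf s_n\|^2<\infty$ for $n=0,\dots,N$.

Sections III and IV use only A1, at the state under consideration. The Fisher information matrix of a possibly randomized statistic $T$ is used in its standard conditional-score form [2],

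$$\mathbf J_T(\mathbf x):=\operatorname{Cov}_{\mathbf x}\big(E_{\mathbf x}[\mathbf s\,|\,T]\big).\tag{1}$$

The sensors share a seed $u$ and hold private seeds $u^n$. The seeds are independent of each other and of $(\mathbf x,\mathbf y)$. Write $z^n:=(\mathbf y^n,u^n)$.

An *intersection protocol* has finitely many rounds. In round $r$, sensor $n$ offers a subset $\mathcal E_r^n$ of an arbitrary ground set $\Omega$. The offer is a function of $z^n$, $u$, and the earlier outcomes. Every sensor then learns the outcome $\mathcal E_r:=\bigcap_n\mathcal E_r^n$. The transcript is $T:=(u,\mathcal E_1,\mathcal E_2,\dots)$. All spaces, including the family of admissible sets, are standard Borel, and all maps, including intersection, are measurable.

Every associative, commutative, and idempotent merge $\vee$ can be written as an intersection, by representing $a$ as the set $\{b:a\vee b=b\}$.

A *min/max protocol* is the special case in which $\Omega=\mathbb R$ and each offer is either a half-line $[\psi,\infty)$ or the abstention $\mathbb R$. A round then computes one maximum, or one minimum after a sign change. The *cost* at $\mathbf x$ is the expected number of rounds in which some sensor does not abstain. One box intersection in [9] has cost $2d$.

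General sets require a different count. Call a member of a collection *essential* if deleting it enlarges the intersection, where the empty collection has intersection $\Omega$. Run the protocol, and then retain each sensor independently with probability $t$. Let $\kappa(t)$ be the expected number of offers that are essential among the retained offers of their round, summed over the rounds. The *size* of the protocol at $\mathbf x$ is $\sup_{0<t\le1}\kappa(t)$.

If every finite intersection from a family equals the intersection of at most $b$ of the sets involved, then a round using that family adds at most $b$ to the size. Indeed, each essential set must be among those $b$.

In a *censoring scheme*, the common seed selects regions $A_1,\dots,A_N$, and sensor $n$ reveals $z^n$ if and only if $z^n\notin A_n$. Its *load* is $\sum_nP_{\mathbf x}(z^n\notin A_n)$. For a fixed region $A$, let $\boldsymbol\mu_n(A):=E_{\mathbf x}[\mathbf s_n|z^n\in A]$, taken as zero if $A$ is null, and define

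$$\mathbf I_n(A):=E_{\mathbf x}\big[\mathbf s_n\mathbf s_n^\top\mathbb 1_{\{z^n\notin A\}}\big]+P_{\mathbf x}(z^n\in A)\,\boldsymbol\mu_n(A)\boldsymbol\mu_n(A)^\top.\tag{2}$$

By (1) and independence, the censored data have Fisher matrix $\mathbf J^{\rm c}=\sum_nE[\mathbf I_n(A_n)]$.

Finally, let $\pi_T$ be an importance sampling (IS) density determined by $T$. Its quality is measured by

$$\rho:=\int\frac{p^2(\mathbf x|\mathbf y)}{\pi_T(\mathbf x)}\,d\mathbf x,\qquad D:=E\left[\ln\frac{p(\mathbf x|\mathbf y)}{\pi_T(\mathbf x)}\right].\tag{3}$$

Here $\rho$ is the variance factor in [9, Eq. (4)]. With $M$ particles, self-normalized IS estimates any function bounded by 1 with mean-square error at most $4\rho/M$ [1]. Motivated by [5], $e^D$ will be called the Kullback–Leibler (KL) sample size. The problem is to find how large $\mathbf J_T$ can be, and how small $\rho$ and $e^D$ can be, for a given cost or size.

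**Remark 1.** (Scope) In a filter, one conditions on the entire past and takes $p_0$ to be the predictor density. The bounds thus allow sensors with unlimited memory. They cover every IS density computed from the consensus outcomes. They do not cover schemes that exploit intermediate messages on individual links, for example to sum along a spanning tree.

## III. REDUCTION TO CENSORING

The state is fixed in this section and the next, and its subscript is dropped from $E$ and $P$. The plan is to reveal the data of a few sensors, called witnesses, and to show that each sensor then faces a censoring rule set by the others.

### A. Witnesses

For the analysis only, give the sensors independent arrival times $t_n$, uniform on $(0,1)$ and independent of everything else. Define the witnesses $W_r$ of round $r$ by one of two rules.

**W1)** For min/max protocols, the witness is the sensor with the largest $\psi$, with ties going to the smallest index. There is no witness if all sensors abstain.

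**W2)** For general protocols, sensor $n$ is a witness if its offer does not contain the intersection of the offers of all sensors that arrive earlier.

Let $W:=\bigcup_rW_r$, and define the record

$$V:=\big(u,\ \{t_n\}_{n=1}^N,\ \{W_r\}_r,\ \{z^n\}_{n\in W}\big).$$

Let $V^{-n}$ be the record of the run in which sensor $n$ is muted, meaning that it always offers $\Omega$. This record is a function of $u$, the arrival times, and $z^{-n}:=\{z^j\}_{j\ne n}$. Hence it is independent of $z^n$.

**Lemma 1.** *Under either rule, $T$ is a function of $V$. Moreover, there are regions $A_n(v)$ such that*

$$n\notin W\iff z^n\in A_n(V^{-n}),\tag{4}$$

*and $V=V^{-n}$ on this event.*

*Proof:* Under W1, the witness's offer is the outcome. Under W2, induction on the arrival order shows that each running intersection equals the intersection of the witnesses' offers so far. Proceeding round by round, a record therefore determines all outcomes and all witnesses' offers.

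Say that an offer of sensor $n$ *passes* round $r$ of a record $v$ in the following cases. Under W1, it is an abstention or it loses to the recorded witness. Under W2, it contains the intersection of the offers of the round's witnesses that arrive before $t_n$. Let $A_n(v)$ consist of those values of $z^n$ whose offers, computed from the seed and outcomes in $v$, pass every round.

Suppose that the true and muted runs agree before round $r$. The other sensors then make the same offers in round $r$ of both runs. If the offer of sensor $n$ passes, both runs have the same witnesses and outcome in this round. If it fails, $n$ is a witness in the true run. Induction on $r$ proves both claims. $\square$

The next lemma uses the fact that $T$ does not depend on the arrival times. The scores can therefore be weighted by arrival time without changing their conditional sum. From here on, write $A_n:=A_n(V^{-n})$.

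**Lemma 2.** *Under A1 and either rule, every bounded function $a$ with $\int_0^1a(t)\,dt=1$ satisfies*

$$\mathbf J_T\preceq\sum_{n=1}^NE\big[a^2(t_n)\,\mathbf I_n(A_n)\big].\tag{5}$$

*Proof:* Define the residual

$$\mathbf e_n:=\mathbb 1_{\{z^n\in A_n\}}\big(\mathbf s_n-\boldsymbol\mu_n(A_n)\big).$$

Let $\mathcal G_n$ be the $\sigma$-field generated by $u$, $z^{-n}$, and the arrival times. Given $\mathcal G_n$, the region $A_n$ is fixed and $z^n$ has its original law. Thus

$$E[\mathbf e_n|\mathcal G_n]=\mathbf 0,\qquad E[\mathbf e_n\mathbf e_n^\top|\mathcal G_n]=\mathbf J_n-\mathbf I_n(A_n).\tag{6}$$

By Lemma 1, $V=V^{-n}$ wherever $\mathbf e_n\neq\mathbf 0$. For any square-integrable $F(V,z^{-n})$, conditioning on $\mathcal G_n$ therefore gives

$$E[\mathbf e_nF(V,z^{-n})]=E[\mathbf e_nF(V^{-n},z^{-n})]=\mathbf 0.\tag{7}$$

Lemma 1 also shows that $\mathbf s_n-\mathbf e_n$ is a function of $V$. It equals $\mathbf s_n$ if $n\in W$, and $\boldsymbol\mu_n(A_n(V))$ otherwise. In particular, $\mathbf e_j$ is a function of $(V,z^j)$. So (7) implies

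$$E[a(t_n)a(t_j)\,\mathbf e_n\mathbf e_j^\top]=\mathbf 0,\qquad j\ne n.\tag{8}$$

Put $\mathbf s_a:=\sum_na(t_n)\mathbf s_n$ and $\mathbf e_a:=\sum_na(t_n)\mathbf e_n$. Their difference is a function of $V$, while $\mathbf e_a$ is orthogonal to all functions of $V$ by (7). Hence $E[\mathbf s_a|V]=\mathbf s_a-\mathbf e_a$. By (6) and (8),

$$\operatorname{Cov}\big(E[\mathbf s_a|V]\big)=\operatorname{Cov}(\mathbf s_a)-\operatorname{Cov}(\mathbf e_a)=\sum_nE[a^2(t_n)\mathbf I_n(A_n)].$$

The arrival times are independent of $(T,\mathbf s_1,\dots,\mathbf s_N)$, and $E[a(t_n)]=1$. Therefore $E[\mathbf s|T]=E[\mathbf s_a|T]$. Since $T$ is a function of $V$, the covariance of this vector is at most that of $E[\mathbf s_a|V]$. $\square$

With $a\equiv1$, this calculation parallels the node-by-node decomposition in [2] and the hull identities in [15]. Nonconstant weights are what make general intersections tractable.

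### B. The Equivalence

**Proposition 1.** *Assume A1 at a state $\mathbf x$.*

*(i) For every min/max protocol of cost at most $K$, some censoring scheme of load at most $K$ satisfies $\mathbf J_T\preceq\mathbf J^{\rm c}$. Conversely, every censoring scheme of load $K$ has the same Fisher matrix as some min/max protocol of cost $K$.*

*(ii) For every intersection protocol of size at most $K$, some censoring scheme of load at most $K$ satisfies $\mathbf J_T\preceq2\mathbf J^{\rm c}$.*

*The dominating scheme may depend on $\mathbf x$.*

*Proof:* (i) Use W1 and $a\equiv1$. Let the common seed simulate an independent copy of the whole experiment, and censor with the regions $A_n$ of that copy. Since $A_n$ was independent of $z^n$ to begin with, (4) shows that the load is $E|W|\le K$. The Fisher matrix of this scheme is the right side of (5).

For the converse, encode each pair $(n,z^n)$ as a real number by a Borel injection. In each of $N$ rounds, every uncensored sensor whose code has not yet been announced offers that code, and the rest abstain. The transcript is equivalent to the censored data, and the cost equals the load.

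(ii) Use W2, and let $A_n^t$ denote $A_n$ with $t_n$ set to $t$. The offers in the true run do not depend on the arrival times. Given $t_n=t$, the sensors arriving before $n$ form a random set $\mathcal R$ that contains each other sensor independently with probability $t$. Sensor $n$ is a witness in a round exactly when its offer is essential among the offers of $\mathcal R\cup\{n\}$.

In the definition of $\kappa(t)$, the same event is counted only if $n$ is itself retained, which has probability $t$. A union bound over the rounds and (4) give

$$\sum_nP(z^n\notin A_n^t)\le\frac{\kappa(t)}t\le\frac Kt.\tag{9}$$

Now construct a censoring scheme. Its seed draws $t$ with density $2t$ on $(0,1)$. With probability $t$, it uses independent copies of the regions $A_n^t$. Otherwise it silences every sensor. By (9), the load is at most $\int_0^12t\cdot t\cdot(K/t)\,dt=K$. The Fisher matrix is

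$$\mathbf J^{\rm c}=\int_0^12t^2\sum_nE[\mathbf I_n(A_n^t)]\,dt.$$

With $a(t)=2t$, the right side of (5) equals $2\mathbf J^{\rm c}$. $\square$

**Remark 2.** The count (9) is a form of the sampling lemma of randomized geometry [11]. Early arrivals are often witnesses, so W2 can produce on the order of $K\ln(N/K)$ of them. The weight $2t$ discounts early arrivals and removes this logarithm. A similar factor 2 separates history-based from state-based estimators for bottom-$k$ sketches [6], [22].

**Remark 3.** Reporting few measurements is not by itself the obstacle. The median of $N$ unit-variance Gaussian measurements is a single measurement when $N$ is odd, yet its variance is asymptotic to $\pi/(2N)$ [7]. Lemma 1 fails for the median, because removing a sensor that did not supply it can change it.

## IV. INFORMATION LIMITS OF SET INTERSECTION

Let $C(K)$ be the supremum of $\operatorname{tr}\mathbf J^{\rm c}$ over censoring schemes of load at most $K$. By Proposition 1, it is also the supremum of $\operatorname{tr}\mathbf J_T$ over min/max protocols of cost at most $K$. Protocols of size at most $K$ satisfy $\operatorname{tr}\mathbf J_T\le2C(K)$.

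To evaluate it, define

$$S(K):=\sup\Big\{\sum_nE\big[q_n\|\mathbf s_n\|^2\big]:\ q_n=q_n(\mathbf y^n)\in[0,1],\ \sum_nE[q_n]\le K\Big\}.$$

This is the expected sum of the largest squared scores when $K$ of them are selected on average. For every $\lambda\ge0$, the inequality $qw\le\lambda q+(w-\lambda)_+$ gives

$$S(K)\le\lambda K+\sum_nE\big(\|\mathbf s_n\|^2-\lambda\big)_+.\tag{10}$$

Let $\gamma_n$ be the largest eigenvalue of $\mathbf J_n$, and set $\gamma:=\max_n\gamma_n$.

**Proposition 2.** *Under A1,*

$$S(K)\le C(K)\le S(K)+\min\{S(K),\gamma K\}.\tag{11}$$

*Proof:* For the lower bound, let sensor $n$ transmit with probability $q_n(\mathbf y^n)$, and drop the second term of (2).

For the upper bound, the first terms of (2) contribute at most $S(K)$ to the trace. To bound the second terms, fix a region $A$ and put $p:=P(z^n\notin A)$. The vector $(1-p)\boldsymbol\mu_n(A)$ is the covariance of $\mathbf s_n$ with $\mathbb 1_{\{z^n\in A\}}$. By Cauchy–Schwarz, its squared norm is at most $\gamma_np(1-p)$. Hence the second term of (2) has trace at most $\gamma_np$.

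After averaging over the seed, these terms total at most $\sum_n\gamma_n\bar p_n$, where $\bar p_n$ is the transmission probability of sensor $n$. This sum is at most $\gamma K$. It is also at most $\sum_n\bar p_nE\|\mathbf s_n\|^2\le S(K)$, by the constant choice $q_n=\bar p_n$. $\square$

At a given state, then, min/max consensus can retain a fixed fraction of the total Fisher information if and only if the $K$ largest squared scores carry a fixed fraction of it.

**Corollary 1.** *Assume A1 and $0<K\le N$.*

*(i) If $\|\mathbf s_n\|\le B$ for all $n$, then $C(K)\le2B^2K$.*

*(ii) If $\mathbf y^n=\mathbf h^n(\mathbf x)+\mathbf v^n$, with $\mathbf h^n$ differentiable and $\mathbf v^n$ nondegenerate Gaussian, then*

$$C(K)\le\gamma K\Big[1+\big(\sqrt d+\sqrt{2\ln(eN/K)}\big)^2\Big].\tag{12}$$

*(iii) Suppose that $c_1w^{-\nu}\le P(\|\mathbf s_n\|>w)\le c_2w^{-\nu}$ for all $n$ and all $w\ge w_0$, where $c_1,c_2,w_0>0$ and $\nu>2$. Then $C(K)=\Theta(K(N/K)^{2/\nu})$.*

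*Proof:* Part (i) follows from (11), since $S(K)\le B^2K$.

For (ii), note that $\mathbf s_n\sim\mathcal N(\mathbf 0,\mathbf J_n)$. By Gaussian concentration, $\|\mathbf s_n\|^2$ is stochastically dominated by $\gamma g(\xi)$, where $\xi$ is unit exponential and $g(w):=(\sqrt d+\sqrt{2w})^2$. Put $L:=\ln(N/K)$ and take $\lambda=\gamma g(L)$ in (10). Since $\xi$ is memoryless and $g$ is increasing and concave,

$$S(K)\le\gamma K\,E[g(L+\xi)]\le\gamma K\,g(L+1).$$

Adding $\gamma K$ gives (12).

For the upper bound in (iii), take $\lambda=w_0^2(N/K)^{2/\nu}$ in (10). Each summand there is $O(\lambda^{1-\nu/2})$, so $S(K)=O(K\lambda)$. For the lower bound, take $q_n=\mathbb 1_{\{\|\mathbf s_n\|>w\}}$ with $w=\max\{w_0,c_2^{1/\nu}\}(N/K)^{1/\nu}$. This choice is feasible and gives $S(K)\ge c_1Nw^{2-\nu}$. $\square$

For a scalar location model and fixed $K$, the three cases behave differently. In Laplace, logistic, or Student noise, the information stays bounded however many sensors are added. In Gaussian noise, it grows at most logarithmically. For bounded noise with density proportional to $(1-v^2)_+^{\nu-1}$, it grows as $N^{2/\nu}$. This exponent approaches 1 as $\nu\downarrow2$, that is, as the edge of the noise support becomes sharper.

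**Remark 4.** (The Factor 2) Let $y^n\in\{0,1\}$ with $P(y^n=1)=q:=e^x/N$, and evaluate at $e^x=1.6$. In a single round, a sensor offers $\emptyset$ if $y^n=1$ and $\Omega$ otherwise. As $N\to\infty$, the size and information satisfy

$$K=\max_{0<t\le1}Nqt(1-qt)^{N-1}\to\frac1e,\qquad J_T\to\frac{1.6^2}{e^{1.6}-1}>\frac{1.76}e.$$

For large $N$ one has $|s_n|\le1$, and $\gamma\to0$. So (11) gives $C(K)\le(1+o(1))K$. The best constant in Proposition 1(ii) thus lies between 1.76 and 2. Its exact value is not determined here.

## V. PERFORMANCE ANALYSIS

The state is now random, and one protocol is used for all its values.

### A. Finite-sample analysis

Let $\mathrm{MMSE}:=E\|\mathbf x-E[\mathbf x|\mathbf y]\|^2$ be the centralized minimum mean-square error, and define

$$\bar J:=E\|\mathbf s_0\|^2+E[\operatorname{tr}\mathbf J_T(\mathbf x)],\qquad M_0:=\left(\frac{d^2}{\bar J\cdot\mathrm{MMSE}}\right)^{d/2}.\tag{13}$$

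Two classical inequalities convert information into particles. Let $f$ be a weakly differentiable density on $\mathbb R^d$ with finite second moment and with $I(f):=\int\|\nabla f\|^2/f<\infty$. Let $h(f)$ be its differential entropy, and $\omega_d$ the volume of the unit ball. The Sobolev inequality [10] and Stam's inequality [21] state that

$$\|f\|_{d/(d-1)}\le\frac{\|\nabla f\|_1}{d\,\omega_d^{1/d}},\qquad h(f)\ge\frac d2\ln\frac{2\pi ed}{I(f)},\tag{14}$$

where the first norm is the supremum norm if $d=1$. Applying the second inequality to a posterior gives the entropic Cramér–Rao bound of [8], which underlies part (iii) below.

**Proposition 3.** *Under A1–A2, the following hold.*

*(i) A set $\mathcal B$ determined by $T$, with volume at most $\omega_d\delta^d$, satisfies $P(\mathbf x\in\mathcal B)\le\delta\sqrt{\bar J}/d$.*

*(ii) Any $M$ particles determined by $T$, which includes the common seed, satisfy for all $\eta>0$*

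$$P\Big(\min_m\|\mathbf x^{(m)}-\mathbf x\|\le\eta\sqrt{\mathrm{MMSE}}\Big)\le\eta\,(M/M_0)^{1/d}.\tag{15}$$

*(iii) Every IS density $\pi_T$ satisfies $\exp(E[\ln\rho])\ge e^D\ge M_0$.*

*Proof:* Let $F$ be bounded, and let $\varphi$ be smooth with compact support. Integration by parts in $\mathbf x$, with the measurements and seeds held fixed, gives

$$E[F(T)\nabla\varphi(\mathbf x)]=-E[F(T)\varphi(\mathbf x)(\mathbf s_0+\mathbf s)].$$

Hence the conditional density $f:=p(\cdot|T)$ almost surely has weak gradient $f\cdot(\mathbf s_0+E_{\mathbf x}[\mathbf s|T])$. The two terms in parentheses are orthogonal because $E_{\mathbf x}[\mathbf s]=\mathbf 0$. It follows that $E[I(f)]=\bar J$.

By Hölder's inequality, (14), and $\|\nabla f\|_1\le\sqrt{I(f)}$,

$$\int_{\mathcal B}f\le\operatorname{Vol}(\mathcal B)^{1/d}\,\|f\|_{d/(d-1)}\le\frac\delta d\sqrt{I(f)}.$$

Taking expectations and using Jensen's inequality proves (i). Part (ii) is (i) applied to the union of the $M$ balls of radius $\eta\sqrt{\mathrm{MMSE}}$ around the particles.

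For (iii), Jensen's inequality gives $E[\ln\rho]\ge D$. Nonnegativity of the KL divergence from $f$ to $\pi_T$ gives $D\ge h(\mathbf x|T)-h(\mathbf x|\mathbf y)$. Both entropies are finite by A2 and (14). Finally,

$$h(\mathbf x|T)\ge\frac d2\ln\frac{2\pi ed}{\bar J},\qquad h(\mathbf x|\mathbf y)\le\frac d2\ln\frac{2\pi e\,\mathrm{MMSE}}d.$$

The first bound follows from (14) and Jensen's inequality. The second is the Gaussian maximum-entropy bound. Their difference is $\ln M_0$. $\square$

Part (i) limits how small a reliable global set can be. Part (ii) shows that when $M\ll M_0$, it is unlikely that any particle lies within the centralized error of the target. This conclusion does not depend on how the weights are computed.

**Corollary 2.** *Consider networks satisfying A1–A2, with $d$ and $p_0$ fixed and $\mathrm{MMSE}=O(1/N)$. Let the protocol have size at most $K$ at every state, where $1\le K\le N$. If the noise is Gaussian as in Corollary 1(ii), with $\gamma$ bounded uniformly in $\mathbf x$ and $N$, then*

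$$M_0\ge c\left(\frac N{K\ln(eN/K)}\right)^{d/2}.\tag{16}$$

*If instead the sensors' scores are uniformly bounded, then $M_0\ge c(N/K)^{d/2}$. The constant $c>0$ does not depend on $N$, $K$, or the protocol.*

*Proof:* Substitute Proposition 1(ii) and Corollary 1 into (13). $\square$

The bound on $\gamma$ holds for the range sensors of [9, Eq. (34)] when their gains are bounded, since those measurement functions have bounded gradients.

### B. Asymptotic analysis

The bounds are attained in the isotropic linear Gaussian model

$$\mathbf y^n=\mathbf x+\mathbf v^n,\qquad\mathbf v^n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\qquad\mathbf x\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I),\tag{17}$$

with $d$, $\sigma$, and $\sigma_0$ fixed. The posterior variance per coordinate is $\sigma_N^2:=(N/\sigma^2+1/\sigma_0^2)^{-1}$. Let $\phi$ and $Q$ be the standard Gaussian density and tail function. Put $\zeta_\ell:=\sum_{i\ge\ell}i^{-2}$, so that $1\le\ell\zeta_\ell\le1+1/\ell$.

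The achievability proof needs a standard order-statistic estimate, in a form that is uniform in the rank.

**Lemma 3.** *Let $Z$ be the $\ell$th largest of $N$ independent standard Gaussian variables, and suppose that $L:=\ln(N/\ell)\to\infty$. There are constants $z_*$ such that $E(Z-z_*)^2\le(1+o(1))\zeta_\ell/(2L)$.*

*Proof:* Define $G(w):=Q^{-1}(e^{-w})$. By Rényi's representation [7], $Z$ may be written as $G(\Xi)$, where $\Xi:=\sum_{i=\ell}^N\xi_i/i$ and the $\xi_i$ are independent unit exponentials. The mean $\bar w$ of $\Xi$ lies in $[L,L+1]$, and its variance is at most $\zeta_\ell$. Set $z_*:=G(\bar w)$.

The function $G$ is increasing, and $G(w)\sim\sqrt{2w}$ as $w\to\infty$. Wherever $G>0$, one has $G'=Q(G)/\phi(G)\le1/G$. Fix $\epsilon\in(0,1)$. The event $\Xi\ge(1-\epsilon)\bar w$ thus contributes to $E(Z-z_*)^2$ at most

$$\frac{\zeta_\ell}{G^2((1-\epsilon)\bar w)}=(1+o(1))\frac{\zeta_\ell}{2(1-\epsilon)L}.$$

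For $\theta\ge0$, $E[e^{-\theta(\xi_i-1)}]\le e^{\theta^2/2}$. By Chernoff's bound and $\zeta_\ell\le2/\ell$, the complementary event has probability at most $\exp(-\epsilon^2\ell L^2/4)$. Also,

$$E(Z-z_*)^4\le8(3N+z_*^4)=O(\ell e^L).$$

By Cauchy–Schwarz, the complementary event contributes $O(\sqrt\ell\,e^{L/2-\epsilon^2\ell L^2/8})$, which is $o(\zeta_\ell/L)$. Letting $\epsilon\to0$ completes the proof. $\square$

Let $M^*(N,K)$ be the infimum of $e^D$ over all min/max protocols with $K$ rounds and all IS densities $\pi_T$.

**Proposition 4.** *In model (17), let $K=d\ell$ for a positive integer $\ell$, and let $N/K\to\infty$. With $\Lambda:=[dN/(2K\ln(N/K))]^{d/2}$,*

$$(1-o(1))\,\Lambda\le M^*(N,K)\le(1+o(1))\,(\ell\zeta_\ell)^{d/2}\Lambda.\tag{18}$$

*The scheme giving the upper bound has $\rho=O(\Lambda)$ in probability. Moreover, $M^*(N,K)\sim\Lambda$ for any integers $K\to\infty$ with $K=o(N)$.*

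*Proof:* Proposition 1(i) and (12) give $\bar J\le(1+o(1))\,2K\ln(N/K)/\sigma^2$. Since $\mathrm{MMSE}\le d\sigma^2/N$, Proposition 3(iii) yields the lower bound.

For the upper bound, run $\ell$ max-consensus rounds on each coordinate of the measurements. Each winner abstains from the later rounds for that coordinate. This reveals the $\ell$th largest measurement. Subtract $\sigma z_*$ from it to form an estimate $\hat{\mathbf x}$, whose mean-square error per coordinate is $\tau^2:=\sigma^2E(Z-z_*)^2$.

Take $\pi_T=\mathcal N(\hat{\mathbf x},\tau^2\mathbf I)$. Then (3) gives $e^D=(\tau/\sigma_N)^d$, and Lemma 3 gives the upper bound.

Next, put $\boldsymbol\Delta:=E[\mathbf x|\mathbf y]-\hat{\mathbf x}$. Since $\tau\ge\sigma_N$, a Gaussian integral yields

$$\rho=\left(\frac{\tau^2}{\sigma_N\sqrt{2\tau^2-\sigma_N^2}}\right)^{d}\exp\left(\frac{\|\boldsymbol\Delta\|^2}{2\tau^2-\sigma_N^2}\right)\le e^D\exp\left(\frac{\|\boldsymbol\Delta\|^2}{\tau^2}\right).$$

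As $E\|\boldsymbol\Delta\|^2\le d\tau^2$, Markov's inequality proves the claim on $\rho$. The last statement follows because $\ell\zeta_\ell\to1$ and $M^*$ is nonincreasing in $K$. $\square$

The bootstrap choice $\pi_T=p_0$ has $e^D=(1+N\sigma_0^2/\sigma^2)^{d/2}$. With $2d$ min/max scalars, the best possible gain over it is therefore $\Theta((\ln N)^{d/2})$, out of a total of $\Theta(N^{d/2})$.

In model (17), the Kalman-based local boxes of [9, Sec. IV-B] have fixed side lengths and are centered at a fixed positive multiple of $\mathbf y^n$. Their $2d$ consensus values, retained even when the intersection is empty, are equivalent to the coordinatewise minimum and maximum of the measurements. The next result shows that no other local sets do asymptotically better at this cost.

**Proposition 5.** *In model (17), let $T$ consist of the coordinatewise minimum and maximum of the measurements. As $N\to\infty$,*

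$$\operatorname{tr}\mathbf J_T\sim C(2d)\sim\frac{4d\ln N}{\sigma^2}.$$

*Proof:* The upper bounds follow from Proposition 1(i) and (12). By independence of the coordinates, translation, and scaling, it suffices to prove the lower bound for $d=1$, $x=0$, and $\sigma=1$.

Given the minimum $v_-$ and maximum $v_+$, the other measurements are independent Gaussians truncated to $(v_-,v_+)$. Thus

$$E_x[s|T]=v_-+v_++(N-2)\frac{\phi(v_-)-\phi(v_+)}{1-Q(-v_-)-Q(v_+)}.$$

The pair $(NQ(-v_-),NQ(v_+))$ converges in law to independent unit exponentials $(\xi_1,\xi_2)$ [7]. Both $-v_-$ and $v_+$ are asymptotic to $\sqrt{2\ln N}$ in probability, and $\phi(v)\sim vQ(v)$ as $v\to\infty$. Hence $E_x[s|T]/\sqrt{2\ln N}$ converges in law to $\xi_1-\xi_2$, whose second moment is 2. Fatou's lemma gives $\liminf J_T/\ln N\ge4$. $\square$

**Remark 5.** (Communication Cost) In the accounting of [9], each consensus scalar and each particle weight costs at least one transmitted scalar per sensor. Consider model (17), and require the probability in (15) to stay bounded away from zero for some fixed $\eta$. Then (16) implies

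$$K+M=\Omega\big((N/\ln N)^{d/(d+2)}\big).$$

Proposition 4 attains this order with $K$ and $M$ comparable. In the plane, using more order statistics thus lowers the total from order $N/\ln N$ for one box to order $\sqrt{N/\ln N}$. For $d\ge3$ and large $N$, one box requires more particle weights than there are raw measurements in the network. By contrast, $d$ exact averages form a sufficient statistic in this model.

## VI. NUMERICAL EVALUATION

The limit is visible at moderate network sizes. Take $d=1$, $\sigma=1$, and $K=2$ in (17), which is the cost of one interval intersection. Each sensor has unit Fisher information. Choose $w$ so that $Q(w)=1/N$. With $\lambda=w^2$, (10) and (11) give

$$C(2)\le4+2Nw\,\phi(w).$$

Table I lists this bound, rounded up. The entries are evaluations of the formula and involve no simulation.

**Table I. Fisher information available from two min/max scalars**

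| Number of sensors (centralized information) | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Threshold $w$ | 2.33 | 3.09 | 3.72 | 4.75 |
| Upper bound on $C(2)$ | 17 | 25 | 34 | 52 |

In this model, the intersection of a million intervals, however they are chosen, carries no more Fisher information than 52 raw measurements.

## VII. CONCLUSIONS

For conditionally independent measurements with finite Fisher information, interactive min/max consensus carries exactly the information of optimal censoring at the same expected count. Arbitrary intersections improve on this by at most a factor 2 when their essential sets are counted. The usefulness of set intersection is therefore governed by the share of the information held by the largest scores.

This share can be substantial when a few sensors dominate. Among many comparable sensors in Gaussian noise, it vanishes for a fixed number of scalars. In the isotropic linear Gaussian model, the Kalman-based boxes of [9] are asymptotically the most informative use of $2d$ scalars, yet $\Theta((N/\ln N)^{d/2})$ particles remain necessary. Further min/max rounds reduce this number according to (18).
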